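# Turnpikes alone make stochastic economic MPC near-optimal exactly when the additive noise is nonsingular: bounded problems and an extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent performance estimates for stochastic economic MPC without terminal conditions combine a distributional turnpike property with further structural hypotheses. We determine the additive i.i.d. noise distributions for which the turnpike property suffices. For bounded problems that admit optimal feedback laws, they are exactly the distributions that are not singular with respect to Lebesgue measure. For such noise, even an arbitrarily slow turnpike forces the average closed-loop loss to decay exponentially in the horizon. For every singular noise distribution, there are problems with an exponential turnpike whose loss decays arbitrarily slowly or, if noncompact control sets are allowed, not at all. The exponential estimate extends to unbounded problems under growth conditions, a mild additional condition on the noise, and a local uniform Wasserstein turnpike property.

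## I. INTRODUCTION

The analysis of economic model predictive control (MPC) without terminal conditions rests on the turnpike property [4]. Schießl, Ou, Faulwasser, Baumann and Grüne [1] carried this analysis over to stochastic systems. They assume distributional turnpike properties on finite and infinite horizons, optimal operation at a stationary process, and continuity of the optimal value functions. Their bound on the average loss composes the turnpike rate with the moduli of continuity. Subsequent work [2], based on the dissipativity theory of [3], weakens the hypotheses and adds stability results.

This approach treats the stochastic system as a deterministic system on a space of random variables, so it applies to all noise distributions alike. We ask whether the noise itself can replace the other hypotheses: *for which noise distributions does the finite-horizon turnpike property alone make MPC near-optimal, and at what rate?*

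We answer this for additive noise in $\mathbb R^n$, assuming that optimal feedback laws exist. Call the noise *nonsingular* if its distribution has a nonzero absolutely continuous part, however small. We prove the following.

- For nonsingular noise and bounded drift and cost, the turnpike property of [1] in the weak topology implies an average loss of at most $C\rho^N$, where $\rho<1$ and $N$ is the horizon. The turnpike may be arbitrarily slow and nonuniform in the initial condition. No controllability, dissipativity or continuity is assumed.
- For unbounded problems, the same bound holds under growth conditions and a mild additional condition on the noise. Here we use the local uniform Wasserstein turnpike property of [2]. Although it is assumed only near the stationary distribution, the conclusion is global.
- For every singular noise distribution, any strictly decreasing positive sequence is, up to a factor of two, the loss of a bounded problem with an exponential turnpike. If the sequence tends to zero, the system can be taken to be $X^+=U+W$ with $|U|\le1$.

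Geometric bounds for rolling horizon policies are classical under ergodicity conditions imposed on all policies [5], [6]. Arapostathis and Borkar [7] avoid such blanket ergodicity. They obtain asymptotic optimality from a strong Feller kernel, a near-monotone cost, and minorization, stabilizability and irreducibility conditions. For finite state spaces, geometric convergence of value iteration is studied in [8]–[10]. Closest in spirit are Morton and Wecker [8], who relate the rate to the ergodic behavior of the optimally controlled chain. In our setting different controls may produce mutually singular transitions, and the hypothesis only gives weak closeness of optimal trajectories at most times. To our knowledge, neither the exponential estimate under this hypothesis nor the characterization of the noise has appeared before.

The proofs use three known tools: the comparison of successive value differences [11], the weighted seminorm of Hairer and Mattingly [12], and the idea of a continuous component of a Markov kernel [13, Ch. 6]. The counterexamples use a postponement effect that is familiar from periodic economic MPC [14].

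Section II fixes the setting. Section III proves the performance estimates, and Section IV treats singular noise and states the characterization. Section V gives an explicit example, and Section VI concludes.

## II. SETTING AND PRELIMINARIES

### A. Problem formulation

Let $\mathcal X\subseteq\mathbb R^n$ be closed and let $\mathcal U$ be a Borel space. We study the system

$$X(k+1)=F(X(k),U(k))+W(k),\qquad X(0)=X_0. \tag{1}$$

The $W(k)$ are i.i.d. with distribution $P_W$ and are independent of $X_0$. The drift $F$ is Borel measurable and satisfies $F(x,u)+\operatorname{supp}P_W\subseteq\mathcal X$. A control sequence $\mathbf U$ is admissible if each $U(k)$ is a measurable function of $X(0),\dots,X(k)$. For a Borel function $g:\mathcal X\times\mathcal U\to\mathbb R$ that is bounded from below, the problem on horizon $N$ is

$$\min_{\mathbf U}\ J_N(X_0,\mathbf U):=\sum_{k=0}^{N-1}\mathbb E[g(X(k),U(k))]. \tag{2}$$

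We write $\pi_z:=\delta_z*P_W$ for the distribution of $z+W$, and $\mathcal Z$ for the closure of the range of $F$. For a finite signed measure $\sigma$ we put $\sigma\varphi:=\int\varphi\,d\sigma$, $\|\sigma\|:=|\sigma|(\mathbb R^n)$ and

$$\|\sigma\|_{BL}:=\sup\{\sigma\varphi:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\}.$$

The metric $d_{BL}(\sigma,\tau):=\|\sigma-\tau\|_{BL}$ metrizes weak convergence of probability measures. The Wasserstein metric of order $p$ is denoted by $d_p$. For measures with finite $p$-th moments, convergence in $d_p$ is equivalent to convergence of the integrals of all continuous functions of growth $O(1+|x|^p)$ [16, Def. 6.8 and Thm. 6.9].

### B. Stochastic distributional turnpike

A *stationary pair* $(\mathbf X^s,\mathbf U^s)$ is an admissible solution of (1) for which the distribution of $(X^s(k),U^s(k))$ does not depend on $k$. We denote its state distribution by $P^s$ and its expected stage cost by $\ell(\mathbf X^s,\mathbf U^s)$. The class $\mathcal L$ consists of the continuous functions on $[0,\infty)$ that decrease strictly to zero.

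**Definition 1 (Turnpike properties).** Fix a stationary pair and a metric $d$ on probability measures. We call $\vartheta\in\mathcal L$ a *turnpike bound* for a distribution $\nu$ on $\mathcal X$ if the following holds for all $N,L\in\mathbb N$: every optimal trajectory on horizon $N$ with $X_0\sim\nu$ satisfies

$$d(P_{X(k)},P^s)\le\vartheta(L)$$

for all but at most $L$ times $k\in\{0,\dots,N\}$. Problem (2) has

1. the *distributional turnpike property* if every $\nu$ has a turnpike bound;
2. the *local uniform turnpike property* if, for some $r>0$, all $\nu$ with $d(\nu,P^s)\le r$ have a common turnpike bound.

These are [1, Def. 2(i)] and the distributional case of [2, Def. 4.6(i)], stated in terms of initial distributions.

### C. Dynamic programming and the MPC algorithm

Set $V_0:=0$ and

$$V_N(x):=\min_{u\in\mathcal U}\{g(x,u)+\pi_{F(x,u)}V_{N-1}\}. \tag{3}$$

**Assumption 2.** For each $N\ge1$, the minimum in (3) is finite and is attained by a Borel map $\mu_N:\mathcal X\to\mathcal U$.

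This assumption is in force throughout. It holds, for example, if $\mathcal U$ is compact and $F,g$ are bounded and continuous, and then each $V_N$ is continuous [15, Ch. 7].

By backward induction, the optimal value of (2) is $V_N(X_0):=\mathbb E[V_N(X_0)]$, and it is attained by $U(k)=\mu_{N-k}(X(k))$. We define

$$g_N(x):=g(x,\mu_N(x)),\qquad T_N(x,\cdot):=\pi_{F(x,\mu_N(x))},\qquad T_{N,k}:=T_NT_{N-1}\cdots T_{N-k+1}.$$

Thus $\nu T_{N,k}$ is the distribution at time $k$ of an optimal trajectory with $X_0\sim\nu$. For $k\ge1$ it has the form $\zeta*P_W$, where $\zeta$ is a probability measure on $\mathcal Z$.

The MPC scheme is the implementable Algorithm 2 of [1]. At each time it measures the state $x$, solves (2) from $x$, and applies $\mu_N(x)$. Its closed loop $X_{\mu_N}$ is the Markov chain with kernel $T_N$. We write $J^{cl}_K(X_0,\mu_N)$ for its expected cost over $K$ steps and define the *average loss*

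$$\Delta_N(X_0):=\limsup_{K\to\infty}\frac1K\big(J_K^{cl}(X_0,\mu_N)-V_K(X_0)\big).$$

## III. PERFORMANCE ESTIMATES FOR NONSINGULAR NOISE

All results of this section are derived under the following assumption.

**Assumption 3.** The absolutely continuous part $q$ of $P_W$ has mass $\alpha>0$, and one of the following two cases holds.

**(A)** $F$ and $g$ are bounded, and the distributional turnpike property holds for $d_{BL}$. We set $v:=0$.

**(B)** For some $p\ge1$ and $v(x):=|x|^p$, we have $P^sv<\infty$, and the local uniform turnpike property holds for $d_p$. There are $c,C_0>0$ such that

$$g(x,u)\ge c\,v(x)-C_0,\qquad \inf_{u'}\{g(x,u')+\pi_{F(x,u')}v\}\le C_0(1+v(x)) \tag{4}$$

for all $x,u$. Moreover, $P_W$ has a density, or its characteristic function vanishes on no nonempty open set.

The turnpike property for the Lévy–Prokhorov, Wasserstein or total variation metric implies the one for $d_{BL}$. The last condition in (B) holds whenever $|W|$ has an exponential moment, since the characteristic function is then analytic. The inequalities (4) also hold in case (A), with $c=1$, so we can treat both cases together.

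Below, $C$ denotes constants that depend only on the problem and may change from line to line. Constants $C_N$ may also depend on $N$.

### A. From the turnpike to overlapping distributions

Weakly close distributions may be mutually singular. The first lemma shows that this cannot happen near $P^s$ for distributions generated by (1).

**Lemma 4.** There is a measure $\kappa_0$ of mass $\alpha$ with the following property. For each $\varepsilon>0$ there is $\xi(\varepsilon)>0$ such that every probability measure $\zeta$ on $\mathcal Z$ satisfies

$$\|\zeta*P_W-P^s\|_{BL}\le\xi(\varepsilon)\quad\Longrightarrow\quad\|\zeta*q-\kappa_0\|\le\varepsilon .$$

*Proof.* Let $\zeta^s$ be the distribution of $F(X^s(0),U^s(0))$, so that $\zeta^s*P_W=P^s$. Put $\kappa_0:=\zeta^s*q$. It suffices to show that if $\zeta_j*P_W\to P^s$ weakly, then $\|\zeta_j*q-\kappa_0\|\to0$ along a subsequence.

Choose $M$ with $\mathbb P(|W|\le M)\ge1/2$. Then

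$$\zeta_j(\{|z|>R+M\})\le2\,(\zeta_j*P_W)(\{|x|>R\})$$

for all $R$, so $(\zeta_j)$ is tight. Pass to a subsequence with weak limit $\zeta$. This limit is supported in $\mathcal Z$ and satisfies $\zeta*P_W=\zeta^s*P_W$.

By Skorokhod's representation theorem there are $Y_j\sim\zeta_j$ and $Y\sim\zeta$ with $Y_j\to Y$ almost surely. Translation is continuous in $L^1(\mathbb R^n)$, so dominated convergence gives

$$\|\zeta_j*q-\zeta*q\|\le\mathbb E\,\|\delta_{Y_j}*q-\delta_Y*q\|\to0 .$$

It remains to show $\zeta*q=\kappa_0$. This is immediate if $q=P_W$. Otherwise, note that the characteristic functions of $\zeta$ and $\zeta^s$ agree wherever that of $P_W$ is nonzero. In case (B) this set is dense, so $\zeta=\zeta^s$. In case (A) it contains a neighborhood of the origin, and both functions are real analytic because $\mathcal Z$ is compact. Again $\zeta=\zeta^s$. ∎

The turnpike property is nonuniform in case (A) and local in case (B). Since $\nu\mapsto\nu T_{N,k}$ is linear, both versions nevertheless give estimates for all initial states with a common number of exceptional times.

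**Lemma 5.** There are $L\in\mathbb N$, $b\ge1$ and a measure $\kappa$ of mass $\eta\in(0,1]$ with the following property. For all $x\in\mathcal X$ and $N\in\mathbb N$ there is a set $\mathcal Q(x,N)$ of at most $L$ times such that every $k\in\{1,\dots,N\}\setminus\mathcal Q(x,N)$ satisfies

$$T_{N,k}v(x)\le\tfrac12v(x)+b, \tag{5}$$

$$\|(\kappa-T_{N,k}(x,\cdot))^+\|\le\eta/4\qquad\text{if }v(x)\le8b. \tag{6}$$

*Proof.* *Case (A).* Take $b:=1$, so that (5) is trivial. Put $\kappa:=\alpha\kappa_0$, $\eta:=\alpha^2$ and $\varepsilon:=\eta/8$.

The map $z\mapsto\delta_z*q$ is continuous in total variation on the compact set $\mathcal Z$. Hence there are finitely many $y_i\in\mathcal Z$ such that every $\delta_z*q$ with $z\in\mathcal Z$ is within $\varepsilon$ of some $\delta_{y_i}*q$. Let $\nu_i:=\alpha^{-1}\delta_{y_i}*q$. Choose $L_0$ such that the turnpike bounds of these finitely many distributions are at most $\xi(\varepsilon)$ at $L_0$.

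Given $x$ and $N$, choose $i$ for the point $z=F(x,\mu_N(x))$. Since $T_N(x,\cdot)\ge\delta_z*q$, we have for $2\le k\le N$

$$T_{N,k}(x,\cdot)\ge\alpha\,\nu_iT_{N-1,k-1}+e,\qquad\|e\|\le\varepsilon ,$$

with a signed measure $e$. For all but $L_0$ of these $k$, Lemma 4 and $P_W\ge q$ give

$$\nu_iT_{N-1,k-1}\ge\kappa_0+e',\qquad\|e'\|\le\varepsilon.$$

Thus $T_{N,k}(x,\cdot)\ge\kappa+e+\alpha e'$. This proves (6) with $L:=L_0+1$.

*Case (B).* Put $b:=1+P^sv$, $\kappa:=\kappa_0$, $\eta:=\alpha$ and

$$\varepsilon:=\min\Big\{\frac12,\frac{\xi(\eta/4)}{1+8b}\Big\},\qquad\|\sigma\|_*:=\|\sigma\|_{BL}+|\sigma v| .$$

Choose $t_0\in(0,1]$ with $2^{p-1}b\,t_0\le r^p$. Then choose $L_0$ such that $d_p(\sigma,P^s)\le\vartheta(L_0)$ implies $\|\sigma-P^s\|_*\le\varepsilon t_0/2$.

Given $x$, let $t:=t_0/(1+v(x))$ and $\nu:=t\delta_x+(1-t)P^s$. Then

$$d_p(\nu,P^s)^p\le t\,2^{p-1}(v(x)+P^sv)\le r^p,$$

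so $\vartheta$ is a turnpike bound for both $\nu$ and $P^s$. By linearity,

$$t\,\big(T_{N,k}(x,\cdot)-P^s\big)=(\nu T_{N,k}-P^s)-(1-t)(P^sT_{N,k}-P^s).$$

Hence, for all but $L:=2L_0$ times $k$,

$$\|T_{N,k}(x,\cdot)-P^s\|_*\le\varepsilon\,(1+v(x)).$$

This gives (5). If $v(x)\le8b$, the right-hand side is at most $\xi(\eta/4)$, and Lemma 4 gives (6). ∎

### B. Convergence of the optimal value functions

We apply these estimates to the differences $D_N:=V_{N+1}-V_N$. First we check integrability. By (4) and induction,

$$c\,v-NC_0\le V_N\le C_N(1+v)\qquad(N\ge1). \tag{7}$$

Together with $T_NV_{N-1}=V_N-g_N$, this gives $T_Nv\le C_N(1+v)$ for $N\ge2$. All integrals in the following classical comparison, cf. [11], are therefore finite.

**Lemma 6.** For $1\le k\le N-1$, and in case (A) also for $k=N$,

$$T_{N+1,k}D_{N-k}\le D_N\le T_{N,k}D_{N-k}. \tag{8}$$

*Proof.* Using $\mu_N$ as a candidate for horizon $N+1$ gives $V_{N+1}\le g_N+T_NV_N$. Subtracting $V_N=g_N+T_NV_{N-1}$ yields $D_N\le T_ND_{N-1}$. In the same way, using $\mu_{N+1}$ as a candidate for horizon $N$ yields $D_N\ge T_{N+1}D_{N-1}$. Iterating both inequalities proves (8). ∎

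The next theorem uses the turnpike property at one fixed accuracy, but on every horizon. For this reason the decay rate of $\vartheta$ does not limit the result.

**Theorem 7.** There are $\ell^*\in\mathbb R$, $\rho\in(0,1)$ and a Borel function $h$ such that $\hat V_N:=V_N-N\ell^*$ satisfies

$$|\hat V_N-h|\le C\rho^N(1+v)\qquad(N\ge0), \tag{9}$$

$$\hat V_N\ge c\,v-C\quad(N\ge1),\qquad h\ge c\,v-C. \tag{10}$$

One can take $\rho=(1-\eta/8)^{1/(2L+1)}$, with $L$ and $\eta$ from Lemma 5.

*Proof.* *Step 1: contraction.* Put $A:=4b/\eta$ and $m:=2L+1$. Following [12], define

$$s_N:=\sup_{x,y}\frac{D_N(x)-D_N(y)}{2A+v(x)+v(y)},$$

which is finite by (7). For all $x,y$ we have

$$D_N(x)-s_N(A+v(x))\le D_N(y)+s_N(A+v(y)).$$

Any number $\lambda_N$ between the supremum of the left side and the infimum of the right side satisfies

$$|D_N-\lambda_N|\le s_N(A+v). \tag{11}$$

Let $N>m$ and $x,y\in\mathcal X$. Choose $k\in\{1,\dots,m\}$ outside $\mathcal Q(x,N)\cup\mathcal Q(y,N+1)$. Put $\sigma:=T_{N,k}(x,\cdot)$, $\tau:=T_{N+1,k}(y,\cdot)$ and $S:=v(x)+v(y)$. By (8), (11) and (5),

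$$D_N(x)-D_N(y)\le(\sigma-\tau)(D_{N-k}-\lambda_{N-k})\le s_{N-k}B,$$

where $B:=A\|\sigma-\tau\|+S/2+2b$.

If $S\le8b$, then (6) shows that $\sigma\wedge\tau$ has mass at least $\eta/2$. Hence $\|\sigma-\tau\|\le2-\eta$ and

$$B\le2A(1-\eta/4)+S/2.$$

If $S>8b$, then $B\le2A+S-S/4$, and

$$S/4\ge b+\eta S/8=(\eta/8)(2A+S).$$

In both cases $B\le(1-\eta/8)(2A+S)$. Therefore

$$s_N\le(1-\eta/8)\max_{1\le k\le m}s_{N-k}\qquad(N>m),$$

and induction gives $s_N\le C\rho^N$.

*Step 2: convergence.* Fix $x^\circ\in\mathcal X$ and let $N>4L+1$. There is $k\in\{1,\dots,4L+1\}$ with

$$k\notin\mathcal Q(x^\circ,N)\cup\mathcal Q(x^\circ,N+1),\qquad k+1\notin\mathcal Q(x^\circ,N+1)\cup\mathcal Q(x^\circ,N+2).$$

Apply (8) to the pairs $(N,k)$ and $(N+1,k+1)$. By (11) and (5), both $D_N(x^\circ)$ and $D_{N+1}(x^\circ)$ lie within $s_{N-k}(A+v(x^\circ)+b)$ of $\lambda_{N-k}$. Hence

$$|D_{N+1}(x^\circ)-D_N(x^\circ)|\le C\rho^N,$$

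and $D_N(x^\circ)$ converges to some $\ell^*$. With Step 1 we obtain $|D_N-\ell^*|\le C\rho^N(1+v)$ for all $N\ge0$. Thus (9) holds for $h:=\sum_{N\ge0}(D_N-\ell^*)$.

*Step 3: lower bound.* By (9) there are $\gamma,\beta\ge0$ with $\hat V_N\ge-\gamma v-\beta$ for all $N\ge0$. For $N>L+1$, choose $k\in\{1,\dots,L+1\}\setminus\mathcal Q(x,N)$. Splitting off the first $k$ stages and using (4) and (5), we get

$$\hat V_N(x)\ge c\,v(x)-k(C_0+|\ell^*|)+T_{N,k}\hat V_{N-k}(x)\ge(c-\gamma/2)\,v(x)-\beta',$$

with $\beta'$ independent of $x$ and $N$. By (7), this bound also holds for $1\le N\le L+1$ after enlarging $\beta'$.

We may therefore replace $\gamma$ by $\max\{\gamma/2-c,0\}$, at the price of a larger $\beta$. After finitely many repetitions $\gamma=0$. One more repetition gives the first inequality in (10), and the second follows as $N\to\infty$. ∎

It is conjectured in [1], after Assumption 12, that optimal operation and continuity of the value functions follow from the turnpike property under suitable controllability. Under Assumption 3, the following versions hold without controllability.

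**Corollary 8.**

1. Every admissible control satisfies $J_K(X_0,\mathbf U)\ge K\ell^*-C$ for all $K$. In particular, $\ell^*\le\ell(\mathbf X^s,\mathbf U^s)$ for every stationary pair.
2. The function $h$ solves $\ell^*+h(x)=\inf_u\{g(x,u)+\pi_{F(x,u)}h\}$.
3. Suppose each $V_N$ is continuous. If $\nu_j\to P^s$ in the metric of Assumption 3, then $\sup_N|\nu_j\hat V_N-P^s\hat V_N|\to0$.

*Proof.* Part 1 follows from (10).

For part 2, passing to the limit in (3) for fixed $u$ gives "$\le$". Next, consider the identity $\hat V_N=g_N-\ell^*+T_N\hat V_{N-1}$. Together with (9) and (10), it gives $T_Nv\le C(1+v)$ uniformly in $N\ge2$. Using (9) in the same identity, we obtain

$$|g_N-\ell^*+T_Nh-h|\le C\rho^N(1+v)\qquad(N\ge2). \tag{12}$$

This proves "$\ge$".

In part 3, $h$ is continuous as a locally uniform limit of continuous functions. The integrals therefore converge for $h$ and for each fixed $\hat V_N$. Since $\nu_jv\to P^sv$, estimate (9) makes the convergence uniform in $N$. ∎

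The constant in part 1 cannot be dropped, so optimal operation in the literal form of [1, Def. 10] does not follow. Section V gives an example.

### C. Non-average performance

We can now prove the counterpart of [1, Thm. 17], with $h$ in place of the shifted infinite-horizon value function.

**Theorem 9.** There is $N_0$ such that, for all $N\ge N_0$, all $K\ge1$ and all $X_0$ with $\mathbb E[v(X_0)]<\infty$,

$$\Big|J_K^{cl}(X_0,\mu_N)-K\ell^*+\mathbb E[h(X_{\mu_N}(K))]-\mathbb E[h(X_0)]\Big|\le C\rho^N\big(K+\mathbb E[v(X_0)]\big). \tag{13}$$

If also $K\ge N$, then

$$0\le J_K^{cl}(X_0,\mu_N)-V_K(X_0)\le C+C\rho^N\big(K+\mathbb E[v(X_0)]\big). \tag{14}$$

*Proof.* Choose $N_0\ge2$ such that the coefficient $C\rho^{N_0}$ in (12) is at most $c/2$. For $N\ge N_0$, (12) and (4) give

$$T_Nh-h\le-\tfrac c2v+C.$$

All expectations below are finite because $T_Nv\le C(1+v)$. Summing along the closed loop and using $-C\le h\le C(1+v)$ yields

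$$\sum_{k=0}^{K-1}\mathbb E[v(X_{\mu_N}(k))]\le C\big(K+\mathbb E[v(X_0)]\big).$$

Summing (12) along the closed loop now gives (13). Estimate (14) follows from (13), the bound $h\ge-C$, and (9) for horizon $K$. ∎

For a fixed initial distribution, a prediction horizon of order $\log K$ thus keeps the total excess cost over $K$ steps bounded.

### D. Average performance

The averaged estimate is a direct consequence.

**Theorem 10.** For all $N\ge N_0$ and all $X_0$ with $\mathbb E[v(X_0)]<\infty$, we have $\Delta_N(X_0)\le C\rho^N$ and

$$\limsup_{K\to\infty}\frac1KJ_K^{cl}(X_0,\mu_N)\le\ell^*+C\rho^N\le\ell(\mathbf X^s,\mathbf U^s)+C\rho^N .$$

*Proof.* Divide (14) by $K$, and use (9) and part 1 of Corollary 8. ∎

The constants above come from a compactness argument. For sufficiently regular noise they can be made explicit.

**Corollary 11.** Consider case (A), and suppose $\|\pi_z-\pi_0\|\le\Lambda|z|$ for all $z$. Let $\vartheta$ be a common turnpike bound in $d_1$ for all deterministic initial states. If $\vartheta(L)\le1/(16\sqrt n\,\Lambda)$, then for all $N\ge1$ and all $X_0$,

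$$\Delta_N(X_0)\le(\sup g-\inf g)\,2^{-\lfloor(N-1)/(2L+1)\rfloor}.$$

*Proof.* Let $m:=2L+1$ and $N\ge m$. Given $x,y$, choose $k\in\{1,\dots,m\}$ such that $\sigma:=T_{N,k}(x,\cdot)$ and $\tau:=T_{N+1,k}(y,\cdot)$ are both within $\vartheta(L)$ of $P^s$.

Let $G$ be the centered Gaussian distribution with covariance $t^2I$, where $t:=1/(4\sqrt n\Lambda)$. Since $\sigma$ is a convolution with $P_W$,

$$\|\sigma*G-\sigma\|\le\Lambda t\sqrt n=1/4,$$

and the same holds for $\tau$. From $\|\delta_w*G-\delta_{w'}*G\|\le|w-w'|/t$ we get

$$\|\sigma*G-\tau*G\|\le d_1(\sigma,\tau)/t\le1/2.$$

Hence $\|\sigma-\tau\|\le1$.

By (8) with $k=1$, $\sup D_N$ is nonincreasing and $\inf D_N$ is nondecreasing, so $\ell^*$ lies between them. Write $\operatorname{osc}:=\sup-\inf$. Then (8) gives $\operatorname{osc}D_N\le\frac12\operatorname{osc}D_{N-m}$, and $\operatorname{osc}D_0\le\operatorname{osc}g$. Finally, summing $g_N=D_{N-1}+V_{N-1}-T_NV_{N-1}$ along the closed loop shows, for every $N\ge1$,

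$$\Delta_N(X_0)\le\sup D_{N-1}-\ell^*\le\operatorname{osc}D_{N-1}.\qquad∎$$

For Gaussian noise with covariance $s^2I$ one can take $\Lambda=1/s$. Thus the bound halves every $2L+1$ steps, where $L$ is the number of exceptional times at an accuracy proportional to the noise level.

**Remark 12.** Theorems 7, 9 and 10 use the additive structure only through Lemma 5. Consider a general system $X^+=f(X,U,W)$ on Borel spaces with bounded $g$ and optimal feedback laws. If it has the local uniform turnpike property in total variation, the mixture argument of case (B) proves Lemma 5 with $v=0$ and $\kappa=P^s$. The three theorems then hold for this system as well.

## IV. SINGULAR NOISE

We now show that nonsingularity cannot be weakened. Under singular noise, one measurement of $z+W$ can distinguish arbitrarily small shifts $z$. The state can then carry information while its distribution remains close to the turnpike.

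**Lemma 13.** Let $P_W$ be singular, and let $\varepsilon_j\in(0,1)$, $j\ge1$, tend to zero. There are distinct points $z_j\ne0$ with $|z_j|\le\varepsilon_j$ and continuous functions $\varphi_j:\mathbb R^n\to[0,1]$ such that, with $Z:=\{0,z_1,z_2,\dots\}$,

$$\pi_{z_j}\varphi_j\ge1-\varepsilon_j,\qquad\pi_z\varphi_j\le\varepsilon_j\quad\text{for all }z\in Z\setminus\{z_j\}. \tag{15}$$

*Proof.* Let $E$ be a Borel set of Lebesgue measure zero with $P_W(E)=1$. By Fubini's theorem, every Lebesgue null set is $\pi_z$-null for almost every $z$. Starting from $z_0:=0$, we can therefore choose $z_j$ with $|z_j|\le\varepsilon_j$ such that $\bigcup_{i<j}(z_i+E)$ is $\pi_{z_j}$-null. The sets

$$E_j:=(z_j+E)\setminus\bigcup_{i<j}(z_i+E),\qquad j\ge0,$$

are disjoint and satisfy $\pi_{z_j}(E_j)=1$. In particular, the $z_j$ are distinct.

For $j\ge1$, take a compact set $K_j\subseteq E_j$ with $\pi_{z_j}(K_j)\ge1-\varepsilon_j$, and put

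$$\varphi^{M}(x):=\max\{0,1-M\operatorname{dist}(x,K_j)\}.$$

On the compact set $Z\setminus\{z_j\}$, the continuous functions $z\mapsto\pi_z\varphi^M$ decrease to $\pi_z(K_j)=0$ as $M\to\infty$. By Dini's theorem the convergence is uniform. So $\varphi_j:=\varphi^M$ satisfies (15) for large $M$. ∎

We use the points $z_j$ as a countdown. The optimal plan on horizon $N$ applies $z_N,z_{N-1},\dots,z_1$. It pays once to start the countdown and gains slightly more at the end. MPC restarts the countdown at every step and never collects the gain.

**Theorem 14.** Let $P_W$ be singular and let $a_0>a_1>\dots>0$. There is a problem (2) with bounded continuous $F$ and $g$, unique optimal feedback laws, and a stationary pair with the following two properties. Every optimal trajectory satisfies

$$|X(k)-X^s(k)|\le2^{-(N-k+1)}\quad\text{almost surely for }1\le k\le N, \tag{16}$$

and the average loss satisfies

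$$a_N/2\le\Delta_N(X_0)\le2a_N\qquad\text{for all }N\ge1\text{ and all }X_0. \tag{17}$$

The control set can be chosen as follows.

1. In general, $\mathcal U$ can be countable and discrete.
2. If $a_N\to0$, then $\mathcal U$ can be the closed unit ball of $\mathbb R^n$, with $F(x,u)=u$.
3. If $\operatorname{supp}P_W$ is finite or lies in a hyperplane, then $\mathcal U$ can be compact for every such sequence $(a_N)$.

*Proof.* *Construction.* Choose $0<\varepsilon_j\le\min\{2^{-j},a_j\}$ with

$$(1+2a_{j-1})\,\varepsilon_j<a_{j-1}-a_j,$$

and apply Lemma 13. Put $\psi_j:=a_j(1-\varphi_{j+1})$ for $j\ge0$. For $j\ge1$ and $|u|\le1$, define

$$\beta_j:=|z_j|+\pi_{z_j}\psi_{j-1},\qquad e_j(x,u):=\psi_j(x)+\beta_j-\pi_u\psi_{j-1}.$$

By (15), $0\le\beta_j\le(1+a_{j-1})\varepsilon_j$. We have $e_j(x,z_j)=\psi_j(x)+|z_j|$. For $u\in Z\setminus\{z_j\}$, on the other hand,

$$e_j(x,u)\le a_j+(1+a_{j-1})\varepsilon_j-a_{j-1}(1-\varepsilon_j)<0. \tag{18}$$

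Let $\mathcal X:=\mathbb R^n$, $F(x,u):=u$ and

$$\tilde g(x,u):=\max\Big\{|u|,\ \sup_{j\ge1}e_j(x,u)\Big\}+\operatorname{dist}(u,Z),$$

$$g(x,u):=\tilde g(x,u)+\pi_{F(x,u)}\psi_0-\psi_0(x). \tag{19}$$

These functions are bounded. By (18),

$$\tilde g(x,0)=0,\qquad\tilde g(x,z_j)=\psi_j(x)+|z_j|. \tag{20}$$

For part 1, take $\mathcal U:=Z$ with the discrete topology. Then $g$ is continuous by (20). For part 2, take the unit ball. In that case the continuous functions $e_j$ tend to zero uniformly. Hence $\tilde g$ is a uniform limit of continuous functions, and $g$ is again continuous.

*Optimal solutions.* The functions $\tilde V_N:=V_N+\psi_0$ satisfy

$$\tilde V_0=\psi_0,\qquad\tilde V_N(x)=\min_u\{\tilde g(x,u)+\pi_{F(x,u)}\tilde V_{N-1}\}.$$

We have $\tilde g(x,u)\ge e_N(x,u)$, with equality exactly for $u=z_N$. Indeed, the inequality is strict for $u\notin Z$ because of the distance term, and for $u\in Z\setminus\{z_N\}$ by (18). Equivalently,

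$$\tilde g(x,u)+\pi_u\psi_{N-1}\ge\psi_N(x)+\beta_N,$$

with equality exactly for $u=z_N$. By induction, $\mu_N\equiv z_N$ is the unique minimizer, and

$$V_N=\psi_N-\psi_0+\sum_{j=1}^N\beta_j. \tag{21}$$

Take the stationary pair with $U^s\equiv0$, $X^s(0)\sim P_W$ and $X^s(k)=W(k-1)$ for $k\ge1$. Its expected stage cost is zero. Optimal trajectories satisfy $X(k)=z_{N-k+1}+W(k-1)$, which proves (16).

*Closed loop.* By (21), the $V_K$ are uniformly bounded. For $k\ge1$, the closed-loop state has distribution $\pi_{z_N}$. Thus (19) and (20) give

$$\Delta_N(X_0)=|z_N|+\pi_{z_N}\psi_N\in\big[a_N(1-\varepsilon_{N+1}),\ a_N+\varepsilon_N\big],$$

which proves (17).

*Part 3.* Let $\Sigma:=\operatorname{supp}P_W$. Choose distinct $z_j\ne0$ with $|z_j|\le\varepsilon_j$ as follows. If $\Sigma$ lies in a hyperplane, take them normal to it. Otherwise, take them shorter than a third of the least distance between two points of $\Sigma$.

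Let $\mathcal X:=Z+\Sigma$. Each set $z_j+\Sigma$ has positive distance from $(Z\setminus\{z_j\})+\Sigma$. Its indicator function $\varphi_j$ is therefore continuous on $\mathcal X$ and satisfies (15). On the compact set $\mathcal U:=Z\times\{0,1\}$, define

$$F(x,(z_j,1)):=z_j,\qquad F(x,(z_j,0)):=\varphi_{j+1}(x)\,z_j,\qquad F(x,(0,i)):=0,$$

$$\tilde g(x,(z_j,i)):=|z_j|+i\,a_j,\qquad\tilde g(x,(0,i)):=i\lim_ja_j,$$

and define $g$ by (19). These functions are continuous, and $F$ takes values in $Z$.

At state $x$, the least value of $\tilde g$ among the controls with $F=z_j$ is $\psi_j(x)+|z_j|$, and exactly one control attains it. Among the controls with $F=0$, the least value is zero. These are the values in (20), so the preceding computations apply unchanged. ∎

**Remark 15.** By (16), $\vartheta(L)=2^{-L}$ is a turnpike bound in $d_{BL}$ for all initial distributions. The problems are also strictly dissipative in the sense of [2, Def. 4.3]. To see this, take $d(X,Y):=\mathbb E\min\{1,|X-Y|\}$ and the bounded storage function $\mathbb E[\psi_0(X)]+d(X,X^s(k))$, and use $\tilde g\ge|F|$.

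If $a_N\to0$, the $V_N$ converge uniformly by (21), so the equicontinuity in part 3 of Corollary 8 holds as well. For singular noise, therefore, an exponential turnpike, strict dissipativity and equicontinuous value functions together imply no rate for the loss.

Combining both directions answers the question from the introduction.

**Theorem 16.** Let $P_W$ be a probability measure on $\mathbb R^n$. Let $\mathcal C$ be the class of problems (2) with this noise that have bounded continuous $F$ and $g$, satisfy Assumption 2, and have the distributional turnpike property for $d_{BL}$. The following are equivalent.

1. $P_W$ is not singular with respect to Lebesgue measure.
2. For every problem in $\mathcal C$ there are $C>0$ and $\rho\in(0,1)$ with $\Delta_N(X_0)\le C\rho^N$ for all $N$ and $X_0$.
3. Every problem in $\mathcal C$ satisfies $\inf_N\Delta_N(X_0)=0$ for all $X_0$.
4. There is a positive sequence $\theta_N\to0$ such that every problem in $\mathcal C$ with compact $\mathcal U$ satisfies $\Delta_N(X_0)=O(\theta_N)$ for all $X_0$.

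*Proof.* Statement 1 implies statement 2 by Theorem 10, where the horizons $N<N_0$ are covered by the boundedness of $g$. Statement 2 implies statement 3, and it implies statement 4 with $\theta_N=1/(N+1)$.

Now let $P_W$ be singular. Part 1 of Theorem 14 with $a_N=1+2^{-N}$ contradicts statement 3. Part 2 with $a_N=1/(N+1)+\sup_{M\ge N}\sqrt{\theta_M}$ contradicts statement 4. ∎

Finitely supported noise, as used in scenario trees and in the simulations of [1], lies on the negative side of this equivalence. A given problem with such noise may perform well, but the turnpike property alone does not certify this.

## V. AN EXPLICIT EXAMPLE

The following problem has an arbitrarily slow turnpike and an exponentially small loss. Fix any sequence $1=u_1>u_2>\dots$ tending to zero. Define $\gamma\in C^1([0,1])$ by $\gamma(0)=\gamma'(0)=0$ and $\gamma'(u_N)=2^{1-N}$, with $\gamma'$ affine between consecutive points. Then $\gamma$ is strictly convex. Consider

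$$X(k+1)=\tfrac12X(k)+U(k)+W(k),\qquad g(x,u)=\tfrac12x-u+\gamma(u),$$

with $\mathcal X=[-2,4]$, $\mathcal U=[0,1]$, and $W(k)$ uniform on $[-1,1]$.

If $V_{N-1}$ is affine with slope $1-2^{1-N}$, then the objective in (3) equals

$$(1-2^{-N})\,x+\gamma(u)-2^{1-N}u$$

up to the constant $V_{N-1}(0)$. By induction, $\mu_N\equiv u_N$ and $\ell^*=0$, and $h(x)=x$ up to a constant.

Let $(\mathbf X^s,\mathbf U^s)$ be the stationary pair with $U^s\equiv0$. Optimal trajectories satisfy

$$X(k)-X^s(k)=2^{-k}(X_0-X^s(0))+\sum_{i=0}^{k-1}2^{-(k-1-i)}u_{N-i}.$$

For $k\ge1$ the sum lies between $u_{N-k+1}$ and $2u_{N-k+1}$. Hence the turnpike property holds for $d_1$, and case (A) applies. Looking at the last $L+1$ times shows that every $d_1$-turnpike bound for $P^s$ satisfies $\vartheta(L)\ge u_{L+1}$.

In closed loop the mean of the state tends to $2u_N$. Therefore $\Delta_N=\gamma(u_N)$, and

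$$2^{-N}(u_N-u_{N+1})\le\Delta_N\le2^{1-N}u_N .$$

For $u_N=1/(1+\ln N)$, the turnpike rate is logarithmic, while $\Delta_N^{1/N}\to1/2$. So the exponential order in Theorem 10 cannot be improved. Since $h$ is affine, this order also cannot be obtained by composing the turnpike rate with a modulus of continuity.

Finally, $X_0=-1$ and $U\equiv0$ give $J_K\to-1$, while $\ell(\mathbf X^s,\mathbf U^s)=0$. The constant in part 1 of Corollary 8 is therefore needed.

## VI. CONCLUSION

For bounded problems with additive noise and optimal feedback laws, the distributional turnpike property alone guarantees near-optimal MPC performance exactly when the noise is nonsingular. The loss is then exponentially small in the horizon. Under the conditions of case (B), the same estimate holds globally for unbounded problems.

Our results concern expected performance and do not assert closed-loop stability. For compact control sets and general singular noise, we have shown that the loss can decay arbitrarily slowly. A loss bounded away from zero with a compact control set was constructed only for noise supported on a finite set or in a hyperplane.
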